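\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dD}{\delta_{\rm D}}
\newcommand{\dI}{\delta_{\rm I}}

\title{On the Largest Fraction of Errors Correctable Under the Damerau--Levenshtein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $q$-ary codeword of length $n$ suffers $\dD n$ deletions, $\dI n$ insertions, $\tau n$ adjacent transpositions and $\sigma n$ substitutions, all chosen by an adversary. We ask when codes of positive rate can correct these errors. Let $\delta=\dD+\dI$. For every fixed $q\ge2$ and $\tau\ge0$, and every $\delta\le(\sqrt{2q}-\sqrt{q+1})/(\sqrt{2q}+\sqrt{q+1})$, we prove that the supremum of the correctable $\sigma$ is exactly $(q-1-(q+1)\delta)/(2q)$. For $q=2$ and $1-1/\sqrt2\le\delta\le\sqrt2-1$, we prove that it is exactly $(\sqrt2-1-\delta)/2$. Both results come from one upper bound, valid for all $q$ and $\delta$, which the codes of Bukh, Guruswami and H{\aa}stad attain in these two ranges. The recent theorem that the binary deletion threshold is $\sqrt2-1$ is one endpoint of the second range.
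\end{abstract}

\section{Introduction}
The Damerau--Levenshtein metric \cite{Damerau,Levenshtein} counts four operations on a sequence: deletions, insertions, substitutions, and transpositions of two adjacent symbols. Codes for mixtures of these errors have been constructed with DNA-based storage in mind \cite{GYM,WVT}. Ye and Ge \cite{YeGe} gave each of the four types its own budget. They proved that a $q$-ary code of length $n$ has size $O(q^n/n^t)$ when the budgets add up to a constant $t$.

When the budgets grow linearly with $n$, codes of positive rate still exist if the error fractions are small \cite{SZ}. The first question about code size is then where the rate drops to zero. For a fraction $\sigma$ of substitutions alone, the Plotkin and Gilbert--Varshamov bounds place this threshold at $2\sigma=1-1/q$.

Deletions are much harder. Building on sequences studied by Bukh and Ma \cite{BM}, Bukh, Guruswami and H{\aa}stad \cite{BGH} obtained positive rate for every deletion fraction below $1-2/(q+1)$, and then for every fraction below $1-2/(q+\sqrt q)$. Guruswami, He and Li \cite{GHL} showed that the binary threshold is strictly less than $1/2$. It was recently shown to equal $\sqrt2-1$ \cite{Threshold}. For list decoding from insertions and deletions, the whole region of positive rate is known \cite{GHS}. For unique decoding, we know of no exact threshold with prescribed positive fractions of both deletions and substitutions, and of none with a prescribed positive fraction of deletions over a nonbinary alphabet.

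In this paper we determine such thresholds in the four-budget model of \cite{YeGe}. Let $\delta$ be the total fraction of deletions and insertions, and let $\sigma^*$ be the supremum of the fractions of substitutions that can be corrected along with them at positive rate. For every $q\ge2$ and any fixed number of transpositions per symbol, we prove that
\begin{equation}\label{eq_main}
2\sigma^*=1-\frac1q-\Bigl(1+\frac1q\Bigr)\delta
\qquad\text{when }0\le\delta\le\delta_q\triangleq\frac{\sqrt{2q}-\sqrt{q+1}}{\sqrt{2q}+\sqrt{q+1}}.
\end{equation}
Here $\delta_2\approx0.072$, $\delta_4\approx0.117$, and $\delta_q\to3-2\sqrt2\approx0.172$. For $q=2$ we also prove that
\begin{equation}\label{eq_main2}
2\sigma^*=\sqrt2-1-\delta\qquad\text{when }1-1/\sqrt2\le\delta\le\sqrt2-1.
\end{equation}
We do not determine $\sigma^*$ between the two binary ranges, where numerical evaluation shows that our bounds differ by less than $0.005$. For $q\ge3$ and $\delta>\delta_q$ we also obtain only bounds.

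Our main contribution is the upper bound. We associate a finite queue with each symbol and use the queues to perturb the position-by-position alignment of two sequences. The cost of the perturbation is bounded by a bilinear expression in the overflow rates of the queues, whatever the structure of the sequences. Grouping codewords by local statistics, which we need in order to pass to codes, is an idea also used in \cite{GHL}. The matching codes are those of \cite{BGH}, whose analysis we extend to substitutions and transpositions. We do not use \cite{Threshold}, but the case $q=2$, $\sigma=0$ of our upper bound is its theorem, and we claim no novelty of result or method for that case.

Section~\ref{sec_pre} fixes notation and describes the framework for upper bounds. Section~\ref{sec_sub} treats two sequences with nearly equal symbol frequencies. Section~\ref{sec_upper} derives the upper bound for codes. Section~\ref{sec_codes} gives the matching codes and proves \eqref{eq_main} and \eqref{eq_main2}. Section~\ref{sec_con} lists what remains open.

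\section{Preliminary}\label{sec_pre}
Let $\Sigma_q=\{0,\ldots,q-1\}$ and $z_+=\max\{z,0\}$. We write $\bx_{[i,j]}=x_i\cdots x_j$ for a substring of $\bx$, which may be empty. A \emph{run} is a maximal substring of equal symbols. Logarithms have base $2$.

\begin{definition}
A code $\cC\subseteq\Sigma_q^n$ is \emph{$(s_{\rm D},s_{\rm I},t_{\rm T},t_{\rm S})$-correcting} if no sequence can be obtained from two distinct codewords by at most $s_{\rm D}$ deletions, $s_{\rm I}$ insertions, $t_{\rm T}$ adjacent transpositions and $t_{\rm S}$ substitutions, applied in any order. A tuple $(\dD,\dI,\tau,\sigma)$ of nonnegative reals is \emph{feasible} if, for some $R>0$ and infinitely many $n$, there is a $(\dD n,\dI n,\tau n,\sigma n)$-correcting code of size at least $2^{Rn}$. Let $\sigma^*=\sigma_q^*(\dD,\dI,\tau)$ be the supremum of the feasible $\sigma$, or $0$ if there is none. We always write $\delta=\dD+\dI$.
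\end{definition}

An \emph{alignment} of $\bu$ and $\bv$ is an order-preserving pairing of some positions of $\bu$ with some positions of $\bv$. A pair is a \emph{match} if its two symbols agree, and a \emph{mismatch} otherwise. If $|\bu|=|\bv|$, both sequences have the same number of unpaired positions, which we call the number of \emph{gaps}.

For $\omega>0$, let $d_\omega(\bu,\bv)$ be the least cost of an alignment, where a mismatch costs $1$ and each unpaired position of either sequence costs $\omega$. Thus $g$ gaps and $m$ mismatches cost $2\omega g+m$. The function $d_\omega$ is subadditive under concatenation. It changes by at most $\omega$ when one symbol is added or removed.

\begin{lemma}\label{lem_align}
Let $\bx,\by\in\Sigma_q^n$.
\begin{enumerate}
\item[(i)] Let $s_{\rm D},s_{\rm I},t_{\rm S}$ be nonnegative integers. If $\bx$ and $\by$ have an alignment with at most $s_{\rm D}+s_{\rm I}$ gaps and $2t_{\rm S}$ mismatches, then some sequence can be obtained from each of them by at most $s_{\rm D}$ deletions, $s_{\rm I}$ insertions and $t_{\rm S}$ substitutions.
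\item[(ii)] Suppose that $\bx$ has $r$ runs and is turned into $\by$ by $g$ deletions, $g$ insertions, $m$ substitutions and $t$ transpositions. Then for every integer $J\ge1$ they have an alignment with at most $g$ gaps and $m+2t/J+2Jr$ mismatches.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Write the number of gaps as $g_1+g_2$, with $g_1\le s_{\rm D}$ and $g_2\le s_{\rm I}$. Delete $g_1$ unpaired symbols from each sequence, and insert its remaining $g_2$ unpaired symbols into the other. Resolve at most $t_{\rm S}$ mismatches in each sequence.

(ii) Call a symbol of $\bx$ a survivor if it is never deleted. Pair the $k$-th survivor in $\bx$ with the $k$-th survivor in $\by$. This leaves at most $g$ gaps. A transposition changes the ranks of at most two survivors, each by one. Hence at most $2t/J$ survivors change rank by more than $J$. A mismatch caused neither by these nor by a substitution has rank within $J$ of a run boundary in the subsequence of survivors of $\bx$. There are at most $2Jr$ such ranks.
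\end{IEEEproof}

In \cite{YeGe} the numbers of deletions and insertions are exact. This gives the same results below, because the two transformations in (i) use equal numbers of these operations and can be continued identically.

The following quantities are used throughout:
\begin{equation}\label{eq_e}
\theta=1-\frac1q,\qquad \omega_q=\frac{q+1}{2q},\qquad
D(\omega)=\frac{1-\sqrt\omega}{1+\sqrt\omega},\qquad
e_q(\omega)=\theta-2(\omega_q-\omega)D(\omega).
\end{equation}
Note that $D$ is decreasing, $D(1/2)=3-2\sqrt2$ and $D(\omega_q)=\delta_q$.

\subsection{General framework for deriving upper bounds}
Fix $\omega>0$ and $\Gamma,\epsilon\ge0$. We call $\bx,\by\in\Sigma_q^N$ \emph{$(\Gamma,\epsilon)$-separated} if
\[
d_\omega(\bu,\bv)\ge\frac\Gamma2\bigl(|\bu|+|\bv|\bigr)-\epsilon N
\]
for all substrings $\bu$ of $\bx$ and $\bv$ of $\by$. We regard $\bx$ as the step function $x(i)=x_{\lceil i\rceil}$ of a real variable, and likewise $\by$. Angle brackets denote the average over $(i,j)\in[0,N]^2$. The next lemma is a form of the duality between shortest paths and flows.

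\begin{lemma}\label{lem_frame}
Let $\bx,\by$ be $(\Gamma,\epsilon)$-separated. Let $\psi$ be a Lipschitz function on $[0,N]^2$, and put $V_1=-\partial_j\psi$ and $V_2=\partial_i\psi$. If $|V_1|,|V_2|\le B$ almost everywhere, then
\[
\frac\Gamma2\langle V_1+V_2\rangle\le\langle c\rangle+4B\epsilon,
\qquad\text{where } c=\omega|V_1-V_2|+\bigl(\min\{V_1,V_2\}\bigr)_+\ind[x(i)\ne y(j)].
\]
\end{lemma}
\begin{IEEEproof}
For integers $0\le i,j\le N$, define
\[
S(i,j)=\min_{0\le i'\le i,\ 0\le j'\le j}\Bigl\{\frac\Gamma2(i'+j')+d_\omega\bigl(\bx_{[i'+1,i]},\by_{[j'+1,j]}\bigr)\Bigr\}.
\]
The function $W=S-\frac\Gamma2(i+j)$ lies in $[-\epsilon N,0]$. Increasing one argument by one increases $S$ by at most $\omega$. Moreover,
\[
0\le S(i,j)-S(i-1,j-1)\le\ind[x_i\ne y_j].
\]
The right inequality follows by pairing $x_i$ with $y_j$. For the left one, take a minimizer $(i',j')$ for $S(i,j)$. If both substrings are nonempty, remove their last symbols. These are paired with each other, or at least one of them is unpaired, so the cost does not increase. If one substring is empty, use the starting point $(\min\{i',i-1\},\min\{j',j-1\})$.

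Cut each unit square along its diagonal of direction $(1,1)$, and extend $S$ linearly to each triangle. Then $|W|\le\epsilon N$ everywhere. Almost everywhere, $\partial_iS\le\omega$, $\partial_jS\le\omega$ and $0\le\partial_iS+\partial_jS\le\ind[x(i)\ne y(j)]$. Write $(V_1,V_2)$ as $\min\{V_1,V_2\}(1,1)$ plus a nonnegative multiple of a coordinate vector. This gives
\[
V_1\partial_iS+V_2\partial_jS\le c .
\]
The left side equals $\frac\Gamma2(V_1+V_2)+\partial_i\psi\,\partial_jW-\partial_j\psi\,\partial_iW$. By Green's formula for Lipschitz functions, the last two terms integrate to $-\oint W\,d\psi$. This has absolute value at most $4B\epsilon N^2$.
\end{IEEEproof}

The choice $\psi=i-j$ compares the sequences position by position. Our task is to find a better $\psi$.

\section{On the Cost of Aligning Substrings}\label{sec_sub}
In this section we fix $\omega\in[1/2,\omega_q]$ and put
\[
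\eta=1/\omega-1\in(0,1],\qquad \nu=2\omega-1\in[0,1/q].
\]
Let $\bx,\by\in\Sigma_q^N$. Let $P_s$ and $Q_s$ be the frequencies of the symbol $s$ in $\bx$ and $\by$.

\subsection{A queue for each symbol}
Fix $s\in\Sigma_q$ and a real capacity $T\ge0$. A \emph{queue} is a continuous, piecewise linear function $\alpha:[0,N]\to[0,T]$ that evolves as follows. While $x(i)=s$, it rises at speed $\eta$ until it reaches $T$, and then stays there. While $x(i)\ne s$, it falls at speed $1$ until it reaches $0$, and then stays there. This is the usual two-sided Skorokhod reflection. The queue is \emph{periodic} if $\alpha(0)=\alpha(N)$. Put
\[
K(i)=\ind[x(i)=s,\ \alpha(i)=T],\qquad H(i)=\ind[x(i)\ne s,\ \alpha(i)=0],
\]
and let $k$ and $h$ be the averages of $K$ and $H$. We call $k$ the \emph{overflow rate}. A periodic queue satisfies $\eta(P_s-k)=1-P_s-h$, that is,
\begin{equation}\label{eq_balance}
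h=1-P_s/\omega+\eta k .
\end{equation}

\begin{lemma}\label{lem_queue}
A periodic queue exists for every $T\ge0$. Every number in the interval $\bigl[(P_s-\omega)_+/(1-\omega),\,P_s\bigr)$ is the overflow rate of a periodic queue with some capacity $T>0$.
\end{lemma}
\begin{IEEEproof}
Both $\alpha(N)$ and $k$ depend continuously on $(T,\alpha(0))$. In particular, the map $\alpha(0)\mapsto\alpha(N)$ has a fixed point in $[0,T]$.

Two queues with the same capacity remain ordered. The higher one has $k$ at least as large and $h$ at most as large. If both are periodic, \eqref{eq_balance} forces their overflow rates to be equal. So the periodic overflow rate is a function $k(T)$. The pairs $(T,\alpha(0))$ giving periodic queues form a closed set, so $k(T)$ is continuous by compactness.

Clearly $k(0)=P_s$. If $T>N$, the queue cannot reach both $0$ and $T$, so $k=0$ or $h=0$. Then \eqref{eq_balance} gives $k(T)=(P_s-\omega)_+/(1-\omega)$. The intermediate value theorem finishes the proof.
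\end{IEEEproof}

\subsection{The flow defined by the queues}
Let $\cS\subseteq\Sigma_q$, and choose a capacity $T_s>0$ for each $s\in\cS$. Let $\alpha_s(i)$ be a periodic queue for $s$ on $\bx$, with associated $K_s,H_s,k_s,h_s$. Let $\beta_s(j)$ be a periodic queue for $s$ on $\by$, of the same capacity but run \emph{from right to left}, with associated $K'_s,H'_s,k'_s,h'_s$. For $s\notin\cS$, all these quantities are zero. Define
\[
\psi(i,j)=i-j+\sum_{s\in\cS}\psi_s(i,j),\qquad
\psi_s(i,j)=\eta\int_0^iK_s-\eta\int_0^jK'_s+\bigl(\alpha_s(i)+\beta_s(j)-T_s\bigr)_+ .
\]
Let $V_1,V_2$ and $c$ be as in Lemma~\ref{lem_frame}. Put $\kappa=\sum_sk_s$ and $\kappa'=\sum_sk'_s$. Periodicity gives
\begin{equation}\label{eq_flux}
\langle V_1+V_2\rangle=2+\eta(\kappa+\kappa').
\end{equation}
The next lemma bounds $c$ by a sum of products of a function of $i$ and a function of $j$.

\begin{lemma}\label{lem_point}
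Almost everywhere, $|V_1|,|V_2|\le q+1$ and
\begin{equation}\label{eq_point}
c\le\ind[x(i)\ne y(j)]+\omega\eta\sum_s\bigl(K_sH'_s+H_sK'_s\bigr)-\eta\nu\sum_{s\ne t}K_sK'_t .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $a=x(i)$ and $b=y(j)$. Call $s\in\cS$ \emph{active} at $(i,j)$ if $\alpha_s(i)+\beta_s(j)>T_s$. An active symbol has $\alpha_s,\beta_s>0$. Outside a null set, $a=s$ implies $\alpha_s>0$, and $b=s$ implies $\beta_s>0$. Differentiating, we obtain the following values of $(-\partial_j\psi_s,\partial_i\psi_s)$ almost everywhere:
\[
\begin{array}{c|cc}
 & s\text{ active} & s\text{ not active}\\ \hline
a\ne s,\ b\ne s & (-1,-1) & (0,0)\\
a=s,\ b=s & (\eta,\eta) & (0,0)\\
a=s,\ b\ne s & (-1,\eta) & (0,\eta K_sH'_s)\\
a\ne s,\ b=s & (\eta,-1) & (\eta H_sK'_s,0)
\end{array}
\]
The last column uses the fact that, when one of the two queues is full, $s$ is inactive exactly when the other is empty. The bound on $|V_1|$ and $|V_2|$ follows. If $a=b$, then $V_1=V_2$ and both sides of \eqref{eq_point} vanish.

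Let $a\ne b$. A symbol other than $a$ and $b$ can only lower $V_1$ and $V_2$ by the same amount. This does not increase $c$, so we ignore those symbols. Call $a$ \emph{tied} if $K_aH'_a=1$, and call $b$ tied if $H_bK'_b=1$. A tied symbol is not active. Call a symbol \emph{idle} if it is neither active nor tied. Using $\omega(1+\eta)=1$, we compute the following values of $c$:
\[
\begin{array}{c|ccc}
 & b\text{ idle} & b\text{ active} & b\text{ tied}\\ \hline
a\text{ idle} & 1 & 1 & 1+\omega\eta\\
a\text{ active} & 1 & \eta & \omega+\eta\\
a\text{ tied} & 1+\omega\eta & \omega+\eta & 1+\eta
\end{array}
\]
The right side of \eqref{eq_point} is $1+\omega\eta z-\eta\nu K_aK'_b$, where $z$ is the number of tied symbols. If $a$ or $b$ is idle, then $K_aK'_b=0$ and the inequality holds. The other three cases follow from
\[
\eta\le1-\eta\nu,\qquad \omega+\eta=1+\omega\eta-\eta\nu,\qquad 1+\eta=1+2\omega\eta-\eta\nu .
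\]
The first of these holds because $\eta(1+\nu)=2(1-\omega)\le1$.
\end{IEEEproof}

\subsection{Choice of the capacities}
We now choose the capacities from $\bx$ alone, in such a way that the overflow rates on $\by$ cancel.

\begin{theorem}\label{thm_sep}
Let $\omega\in[1/2,\omega_q]$. If $\bx,\by\in\Sigma_q^N$ are $(\Gamma,\epsilon)$-separated, then
\[
\Gamma\le e_q(\omega)+\xi,\qquad\text{where }\xi=4(q+1)\epsilon+2\sum_s|P_s-Q_s|.
\]
\end{theorem}
\begin{IEEEproof}
Write $e=e_q(\omega)$ and assume that $\Gamma\ge e$. Put $\lambda=\omega-e/2$ and $\kappa_0=\sqrt\omega/(1+\sqrt\omega)$. Direct computation gives
\begin{equation}\label{eq_id}
D(\omega)=1-2\kappa_0=\eta\kappa_0^2,\qquad
e=\theta-\Bigl(\frac1q-\nu\Bigr)D(\omega),\qquad
\lambda=\frac1q-\Bigl(\frac1q-\nu\Bigr)\kappa_0 .
\end{equation}
Average \eqref{eq_point} and substitute \eqref{eq_balance} for $h_s$ and $h'_s$. Since $2\omega\eta+\nu=1$, we get
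\[
\langle c\rangle\le1-\sum_sP_sQ_s+\eta\Bigl(\sum_s\bigl[k_s(\omega-Q_s)+k'_s(\omega-P_s)+k_sk'_s\bigr]-\nu\kappa\kappa'\Bigr).
\]
By \eqref{eq_flux}, the left side in Lemma~\ref{lem_frame} is at least $\Gamma+\frac e2\eta(\kappa+\kappa')$. We replace $Q_s$ by $P_s$ and absorb the error in $\xi$. For every choice of $\cS$ and of the capacities, this yields
\begin{equation}\label{eq_bilinear}
\Gamma\le1-\sum_sP_s^2+\eta\sum_{s\in\cS}k_s(\lambda-P_s)+\eta\sum_{s\in\cS}k'_s\bigl(\lambda-P_s+k_s-\nu\kappa\bigr)+\xi .
\end{equation}
Note that $1-\sum_sP_s^2=\theta-\sum_s(P_s-1/q)^2\le\theta$.

Two cases are settled by $\cS=\emptyset$. The first is $\omega=\omega_q$, where $e=\theta$. The second is that $P_t>1-(2-\sqrt2)/q$ for some $t$. Then $P_t-1/q\ge(\sqrt2-1)(q-1)/q$, and the Cauchy--Schwarz inequality gives
\[
\sum_s\Bigl(P_s-\frac1q\Bigr)^2\ge\frac q{q-1}\Bigl(P_t-\frac1q\Bigr)^2\ge\frac{3-2\sqrt2}q\ge\theta-e .
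\]

We may therefore assume that $\nu<1/q$ and that $1-P_s\ge(2-\sqrt2)/q$ for all $s$. We have $\lambda-\nu=(1/q-\nu)(1-\kappa_0)>0$. By continuity, there is $d\in(0,\lambda]$ with
\[
d+\nu\sum_s(P_s-d)_+=\lambda .
\]
We aim for $\cS=\{s:P_s>d\}$ and $k_s=P_s-d$ on $\cS$, so that $d=\lambda-\nu\kappa$. These values satisfy
\[
\kappa\ge1-qd=(1-q\nu)\kappa_0+q\nu\kappa .
\]
Hence $\kappa\ge\kappa_0$, and $d\le\lambda-\nu\kappa_0=(1-\kappa_0)/q$. Consequently,
\[
\eta d\le\frac{1-\sqrt\omega}{q\omega}\le\frac{2-\sqrt2}q\le1-P_s .
\]
The inequality $\eta d\le1-P_s$ is equivalent to $P_s-d\ge(P_s-\omega)/(1-\omega)$. So Lemma~\ref{lem_queue} provides positive capacities with the required overflow rates.

With this choice, the coefficient of each $k'_s$ in \eqref{eq_bilinear} is zero, and
\[
\sum_{s\in\cS}k_s(\lambda-P_s)=\nu\kappa^2-\sum_sk_s^2\le-\Bigl(\frac1q-\nu\Bigr)\kappa^2\le-\Bigl(\frac1q-\nu\Bigr)\kappa_0^2 .
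\]
Now \eqref{eq_id} and \eqref{eq_bilinear} give $\Gamma\le e+\xi$.
\end{IEEEproof}

\section{Upper Bound on the Fraction of Correctable Errors}\label{sec_upper}
Theorem~\ref{thm_sep} yields a cheap alignment of two substrings for one value of $\omega$. We need an alignment of two whole codewords that respects two budgets at once. We first treat random sequences and then reduce codes to them.

We use two standard facts \cite{Krengel}. By Birkhoff's theorem and the ergodic decomposition, the substring frequencies of a stationary sequence $X$ over $\Sigma_q$ converge almost surely, and the limits define an ergodic law $\mu_X$. By Kingman's theorem, if $U$ preserves a probability measure and the integrable functions $f_n\ge0$ satisfy $f_{n+m}\le f_n+f_m\circ U^n$, then $f_n/n$ converges almost surely and in mean.

\subsection{Two samples from one ergodic source}
\begin{lemma}\label{lem_erg}
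Let $X,Y$ be independent sequences with the same stationary ergodic law. For every $\omega>0$, the ratio $d_\omega(X_{[1,N]},Y_{[1,N]})/N$ converges almost surely to a constant $\Gamma_\omega\le\theta$. If $\omega\in[1/2,\omega_q]$, then $\Gamma_\omega\le e_q(\omega)$.
\end{lemma}
\begin{IEEEproof}
For integers $a,b\ge0$, Kingman's theorem gives a limit $\gamma(a,b)$ of $d_\omega(X_{[1,aN]},Y_{[1,bN]})/N$. The limit is unchanged when $X$ alone or $Y$ alone is shifted. By ergodicity and Fubini's theorem, it is almost surely constant. Put $\Gamma_\omega=\gamma(1,1)$. The position-by-position alignment has expected cost at most $\theta N$, so $\Gamma_\omega\le\theta$. Symmetry and subadditivity give
\[
2\gamma(a,b)=\gamma(a,b)+\gamma(b,a)\ge\gamma(a+b,a+b)=(a+b)\Gamma_\omega .
\]

Let $\omega\in[1/2,\omega_q]$. Fix an integer $B$, let $N$ be a large multiple of $B$, and cut $X_{[1,N]}$ and $Y_{[1,N]}$ into $B$ equal blocks each. Only boundedly many pairs of substrings $\bu,\bv$ consist of whole blocks. By stationarity, with probability tending to one, all of them satisfy
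\[
d_\omega(\bu,\bv)\ge\frac{\Gamma_\omega}2(|\bu|+|\bv|)-\frac NB .
\]
Rounding the four endpoints of arbitrary substrings shows that the two sequences are then $(\Gamma_\omega,9/B)$-separated. Their symbol frequencies have a common limit. Apply Theorem~\ref{thm_sep}, and let first $N$ and then $B$ tend to infinity.
\end{IEEEproof}

Define
\[
F_q(\delta)=\max_{1/2\le\omega\le\omega_q}\{e_q(\omega)-2\omega\delta\}.
\]
Fix $\delta\ge0$ and $\rho\ge F_q(\delta)_+$. For $\bu,\bv\in\Sigma_q^N$, let
\[
\Phi(\bu,\bv)=\Bigl(\max_{0\le a\le1}\ \min\bigl\{a(g-\delta N)+(1-a)(m-\rho N)\bigr\}\Bigr)_+ .
\]
The minimum is over alignments, and $g$ and $m$ count their gaps and mismatches. The function $\Phi$ is at most $N$ and is subadditive under concatenation. It changes by at most $1$ when one sequence loses its first symbol and gains a last one. By the minimax theorem, there is a random alignment of $\bu$ and $\bv$ with
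\begin{equation}\label{eq_minimax}
\E g\le\delta N+\Phi(\bu,\bv),\qquad \E m\le\rho N+\Phi(\bu,\bv).
\end{equation}

\begin{corollary}\label{cor_phi}
For $X,Y$ as in Lemma~\ref{lem_erg}, we have $\E\,\Phi(X_{[1,N]},Y_{[1,N]})=o(N)$.
\end{corollary}
\begin{IEEEproof}
We claim that $\Gamma_\omega\le2\omega\delta+\rho$ for all $\omega>0$. On $[1/2,\omega_q]$ this follows from Lemma~\ref{lem_erg}. For $\omega>\omega_q$, use $\Gamma_\omega\le\theta=e_q(\omega_q)\le2\omega_q\delta+\rho$. For $\omega<1/2$, unpairing all mismatches gives $\Gamma_\omega\le2\omega\Gamma_{1/2}\le2\omega(\delta+\rho)$.

Take $2\omega=a/(1-a)$. For each rational $a\in(0,1)$, the minimum in the definition of $\Phi$, divided by $N$, has a nonpositive limit almost surely. These normalized minima are uniformly Lipschitz in $a$. Hence $\Phi/N\to0$ almost surely, and bounded convergence applies.
\end{IEEEproof}

\subsection{Codes of positive rate}
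\begin{theorem}\label{thm_pair}
Let $\delta\ge0$, $\rho\ge F_q(\delta)_+$ and $R,\epsilon>0$. For all sufficiently large $n$, every $\cC\subseteq\Sigma_q^n$ with $|\cC|\ge2^{Rn}$ contains two distinct sequences that have an alignment with at most $(\delta+\epsilon)n$ gaps and $(\rho+\epsilon)n$ mismatches.
\end{theorem}
\begin{IEEEproof}
Suppose that there are counterexamples for infinitely many $n$.

\emph{Step 1: choice of the pair.} For each $r\ge1$, choose an integer $L_r\ge r^2q^r$ with $q^r\log(L_r+1)/L_r\le2^{-r-1}R$. Cut a codeword into $\lfloor n/L_r\rfloor$ blocks of length $L_r$ and a remainder. Record how often each $\bw\in\Sigma_q^r$ occurs inside each block. Taken over all $r$, this record has at most $2^{Rn/2}$ possible values. So two distinct codewords $\bx,\by$ have the same record. In any interval of $N$ positions, the numbers of occurrences of $\bw\in\Sigma_q^r$ that start there in $\bx$ and in $\by$ differ by at most
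\begin{equation}\label{eq_window}
2L_r+rN/L_r .
\end{equation}

Pad both codewords with zeros, and shift them by a common uniformly random amount in $\{0,\ldots,n-1\}$. Along a subsequence of $n$, the laws converge weakly to the law of a jointly stationary pair $(X,Y)$. The bound \eqref{eq_window} concerns finitely many positions, so it holds almost surely for $(X,Y)$. Thus $\mu_X$ and $\mu_Y$ differ by at most $r/L_r$ on each sequence of length $r$. Summing over extensions, they differ by at most $1/r$ on each shorter sequence. Hence $\mu_X=\mu_Y$ almost surely.

\emph{Step 2: removing the dependence between $X$ and $Y$.} Fix integers $\ell,J\ge1$ and $0\le s,s'<J$, and let $N$ be a multiple of $\ell$. Shift $X$ by $s$ and $Y$ by $s'$, and cut both into blocks of length $\ell$. Subadditivity and joint stationarity give
\[
\frac1N\E\,\Phi(X_{[1,N]},Y_{[1,N]})\le\frac{2J}N+\frac1\ell\,\E\,\Phi(X_{[s+1,s+\ell]},Y_{[s'+1,s'+\ell]}).
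\]
Average over $s$ and $s'$, and let first $N$ and then $J$ tend to infinity. We obtain
\[
\inf_N\frac1N\E\,\Phi(X_{[1,N]},Y_{[1,N]})\le\frac1\ell\,\E\sum_{\bu,\bv\in\Sigma_q^\ell}\mu_X(\bu)\mu_X(\bv)\Phi(\bu,\bv).
\]
As $\ell\to\infty$, the right side tends to zero by Corollary~\ref{cor_phi} and bounded convergence. So we can fix $N$ with $\E\,\Phi(X_{[1,N]},Y_{[1,N]})<\epsilon N/2$.

\emph{Step 3: the alignment.} For large $n$ in the subsequence, the average of $\Phi$ over corresponding substrings of length $N$ in $\bx$ and $\by$ is less than $\epsilon N/2$. Choose the best residue of the starting position modulo $N$. It cuts $\bx$ and $\by$ into corresponding blocks of length $N$ whose values of $\Phi$ add up to at most $\epsilon n/2$. At most $2N$ positions of each codeword are left over, and we leave them unpaired.

Align the blocks independently according to \eqref{eq_minimax}. The total numbers of gaps and mismatches have means at most $(\delta+\epsilon/2)n+2N$ and $(\rho+\epsilon/2)n$, and variances at most $Nn$. By Chebyshev's inequality, some outcome has the required properties when $n$ is large. This is a contradiction.
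\end{IEEEproof}

\begin{theorem}\label{thm_upper}
For all $q\ge2$ and $\dD,\dI,\tau\ge0$, we have $2\sigma^*\le F_q(\delta)_+$. If $F_q(\delta)<0$, then even $\sigma=0$ is infeasible.
\end{theorem}
\begin{IEEEproof}
For $\delta=0$ this is the Plotkin bound, since $F_q(0)=\theta$. Let $\delta>0$ and $2\sigma>F_q(\delta)_+$. By continuity, some $\delta'\in[0,\delta)$ has $\rho\triangleq F_q(\delta')_+<2\sigma$. Apply Theorem~\ref{thm_pair} to $(\delta',\rho)$ with small $\epsilon$, and then Lemma~\ref{lem_align}(i). If $F_q(\delta)<0$, we can arrange that $\rho=0$. Unpairing the at most $\epsilon n$ mismatches then leaves an alignment with at most $(\delta'+2\epsilon)n$ gaps and no mismatch.
\end{IEEEproof}

\section{Codes Attaining the Upper Bound}\label{sec_codes}
The two families of sequences below and the concatenation scheme are due to Bukh, Guruswami and H{\aa}stad \cite{BGH}. We give full proofs, because mismatches and transpositions have to be accounted for.

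Let $\nu\in[0,1]$. The \emph{score} of an alignment is its number of matches plus $\nu$ times its number of pairs. For two sequences of length $n$, an alignment with $g$ gaps and $m$ mismatches has score $(1+\nu)(n-g)-m$.

Call $(\nu,\lambda)$ \emph{attainable} if, for every $\epsilon>0$ and every $M$, there are infinite sequences $\bw_1,\ldots,\bw_M$ and a constant $C$ with two properties. First, all their runs have length at least $1/\epsilon$. Second, for $k\ne l$, every alignment of a substring $\bu$ of $\bw_k$ with a substring $\bv$ of $\bw_l$ has score at most $(\lambda+\epsilon)(|\bu|+|\bv|)+C$.

\begin{lemma}\label{lem_inner}
For every $q\ge2$, the pair $(1/q,1/q)$ is attainable. For $q=2$ and every rational $p\in(1/\sqrt2,1)$, the pair
\[
(\nu,\lambda)=\Bigl(\frac{2p^2-1}{p+1},\ \frac{p^2}{p+1}\Bigr)
\]
is attainable.
\end{lemma}
\begin{IEEEproof}
Let $B$ be a large integer, and assume that $k>l$.

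For the first claim, let $\bw_k$ repeat $0^{B^k}1^{B^k}\cdots(q-1)^{B^k}$. Cut the alignment into pieces, one for each of the at most $|\bu|/B^k+2$ runs of $\bu$. A piece $\bv'$ of $\bv$ contains at most $|\bv'|/q+B^l$ copies of any symbol. So there are at most $|\bv|/q+|\bu|/B+2B^M$ matches. There are at most $|\bu|$ pairs, and the claim follows.

For the second claim, take $B$ with $pB$ an integer, and put $r_k=B^{M+1-k}$ and $R_k=B^{M+k}$. Let $\bw_k$ alternate between the two \emph{segments}
\[
\bigl(0^{pr_k}1^{(1-p)r_k}\bigr)^{R_k/r_k}\qquad\text{and}\qquad\bigl(1^{pr_k}0^{(1-p)r_k}\bigr)^{R_k/r_k}.
\]
Cut the alignment into pieces $(\bu',\bv')$, with $\bu'$ inside one segment and $\bv'$ inside one run. At most $|\bu|/R_k+2|\bv|/r_l+O(1)$ pieces are needed.

Suppose that the symbol of $\bv'$ is the minority symbol of that segment. Then the piece has score at most $(1-p+\nu)|\bu'|+r_k=\lambda|\bu'|+r_k$. Otherwise it has at most $\min\{p|\bu'|+r_k,|\bv'|\}$ matches, and its score is at most
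\[
\frac p{p+1}\bigl(p|\bu'|+r_k\bigr)+\frac1{p+1}|\bv'|+\nu|\bv'|\le\lambda|\bu'|+2\lambda|\bv'|+r_k .
\]
In a substring of $\bw_l$, each symbol occupies at most half of the positions plus $R_l$. So the pieces of the second kind contain at most $|\bv|/2+R_l(|\bu|/R_k+2)$ symbols of $\bv$. The ratios $r_k/r_l$, $r_k/R_k$ and $R_l/R_k$ are at most $1/B$. The total score is therefore at most $(\lambda+O(1/B))(|\bu|+|\bv|)$ plus a constant.
\end{IEEEproof}

\begin{lemma}\label{lem_concat}
Let $(\nu,\lambda)$ be attainable, and let $\tau\ge0$ and $\zeta>0$. For some $R>0$ and infinitely many $n$, there is a code of size at least $2^{Rn}$ with the following property. If one codeword is turned into another by $g$ deletions, $g$ insertions, $m$ substitutions and at most $2\tau n$ transpositions, then
\[
(1+\nu)g+m\ge(1+\nu-2\lambda-\zeta)n .
\]
Consequently, $(\dD,\dI,\tau,\sigma)$ is feasible whenever $(1+\nu)\delta+2\sigma<1+\nu-2\lambda$.
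\end{lemma}
\begin{IEEEproof}
Let $\epsilon>0$ be small, and choose $M$ with $M^\epsilon\ge8$. A sequence in $\{1,\ldots,M\}^{n'}$ shares a subsequence of length at least $\epsilon n'$ with at most $4^{n'}M^{(1-\epsilon)n'}$ sequences. A greedy choice thus gives $2^{n'}$ outer codewords, any two of which have only common subsequences shorter than $\epsilon n'$.

Fix an integer $L\ge\max\{C,1\}/\epsilon$, and replace each outer symbol $k$ by the first $L$ symbols of $\bw_k$. The resulting code has length $n=Ln'$ and size $2^{n/L}$. Each codeword has at most $2\epsilon n$ runs.

Consider an alignment of two distinct codewords. Group its pairs according to the two blocks of length $L$ that they join. There are at most $2n'$ groups, and they span disjoint substrings. The groups whose two outer symbols differ have total score at most $2(\lambda+\epsilon)n+2Cn'\le(2\lambda+4\epsilon)n$.

Among the other groups, take a maximal family in which no two share a block. It gives a common subsequence of the outer codewords, so it has fewer than $\epsilon n'$ members. Every group with equal outer symbols uses one of the blocks of this family. Such groups therefore contain at most $2\epsilon n$ pairs and have total score at most $4\epsilon n$.

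It follows that an alignment with $g'$ gaps and $m'$ mismatches satisfies $(1+\nu)g'+m'\ge(1+\nu-2\lambda-8\epsilon)n$. Apply Lemma~\ref{lem_align}(ii) with $J=\lceil\epsilon^{-1/2}\rceil$. It adds only $O((1+\tau)\sqrt\epsilon\,n)$ mismatches, which proves the first assertion for small $\epsilon$.

If two codewords have a common output, follow one transformation by the reverse of the other. This uses $g\le\delta n$ deletions, $m\le2\sigma n$ substitutions and at most $2\tau n$ transpositions. The second assertion follows by taking $\zeta$ small.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm_main}
Let $q\ge2$, $\dD,\dI,\tau\ge0$ and $\delta=\dD+\dI$.
\begin{enumerate}
\item[(i)] If $\delta\le\delta_q=\dfrac{\sqrt{2q}-\sqrt{q+1}}{\sqrt{2q}+\sqrt{q+1}}$, then $\sigma_q^*(\dD,\dI,\tau)=\dfrac{q-1-(q+1)\delta}{2q}$.
\item[(ii)] If $1-1/\sqrt2\le\delta\le\sqrt2-1$, then $\sigma_2^*(\dD,\dI,\tau)=\dfrac{\sqrt2-1-\delta}2$.
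\item[(iii)] For every $\delta\le\sqrt2-1$,
\[
\max_{1/\sqrt2\le p\le1}\frac{p\,(1-(2p+1)\delta)}{p+1}\ \le\ 2\sigma_2^*(\dD,\dI,\tau)\ \le\ F_2(\delta).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Lemmas~\ref{lem_inner} and~\ref{lem_concat} give $2\sigma^*\ge\theta-2\omega_q\delta$, which is positive for $\delta\le\delta_q$. By \eqref{eq_e},
\[
F_q(\delta)=\theta-2\omega_q\delta+\max_{1/2\le\omega\le\omega_q}2(\omega_q-\omega)\bigl(\delta-D(\omega)\bigr).
\]
On this interval $D(\omega)\ge\delta_q\ge\delta$, so the maximum is zero. Theorem~\ref{thm_upper} gives the matching upper bound.

(iii) The binary pairs in Lemma~\ref{lem_inner} have $1+\nu=p(2p+1)/(p+1)$ and $1+\nu-2\lambda=p/(p+1)$. Lemma~\ref{lem_concat} and continuity in $p$ give the lower bound. Since $e_2(1/2)=\sqrt2-1$, we have $F_2(\delta)\ge0$, and Theorem~\ref{thm_upper} gives the upper bound.

(ii) Taking $p=1/\sqrt2$ in (iii) gives $2\sigma^*\ge\sqrt2-1-\delta$. The functions $\omega_2-\omega$ and $D(\omega)$ are nonnegative, decreasing and convex on $[1/2,\omega_2]$. Their product is therefore convex, and $e_2$ is concave. Also $e_2'(1/2)=2-\sqrt2\le2\delta$. So the maximum defining $F_2(\delta)$ is attained at $\omega=1/2$, and $F_2(\delta)=\sqrt2-1-\delta$.
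\end{IEEEproof}

\begin{remark}
The two bounds in (iii) differ by at most the maximum of $e_2(\omega)-p/(p+1)$ along the curve $2\omega=p(2p+1)/(p+1)$. Numerically this maximum is about $0.0097$, which locates $\sigma_2^*$ within $0.005$. Some restriction on $\delta$ is needed in (i): differentiating the lower bound in (iii) at $p=1$ shows that it exceeds $1/2-3\delta/2$ for $1/7<\delta\le\sqrt2-1$.
\end{remark}

The same results identify the weighted Damerau--Levenshtein metrics in which the Plotkin point can be reached.

\begin{corollary}
Let a substitution cost $1$, an insertion or a deletion cost $\omega>0$, and a transposition have any fixed positive cost. The supremum of the relative minimum distances of $q$-ary code families of positive rate equals $1-1/q$ if and only if $\omega\ge(q+1)/(2q)$.
\end{corollary}
\begin{IEEEproof}
The Plotkin bound shows that the supremum is at most $\theta$. A transformation of cost at most $n$ uses $O(n)$ transpositions. So if $\omega\ge\omega_q$, Lemma~\ref{lem_concat} with $\nu=\lambda=1/q$ gives relative distance at least $\theta-\zeta$ for every $\zeta>0$. If $\omega<\omega_q$, apply Theorem~\ref{thm_pair} with $\delta=\delta_q$ and $\rho=\theta-2\omega_q\delta_q$. The supremum is then at most $\theta-2(\omega_q-\omega)\delta_q<\theta$.
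\end{IEEEproof}

\section{Conclusion}\label{sec_con}
We determined the zero-rate threshold for codes correcting all four types of Damerau--Levenshtein errors over every alphabet, provided that the fraction of deletions and insertions is at most $\delta_q$. In that range one deletion or insertion is worth exactly $(q+1)/(2q)$ substitutions, and linearly many transpositions do not move the threshold. For binary codes we also determined the threshold when $1-1/\sqrt2\le\delta\le\sqrt2-1$.

The binary range $7-4\sqrt3<\delta<1-1/\sqrt2$ remains open. We expect the lower bound in Theorem~\ref{thm_main}(iii) to be tight there, but have not proved it. For $q\ge3$, the range $\delta>\delta_q$ is not settled here, and it includes the threshold for deletions alone. Our reduction uses compactness, so it gives no explicit bound on the size of codes beyond the threshold.

\end{document}
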